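# Relaxed Wasserstein: Short Proofs of Differentiability and the Gradient Formula

Claude

*Autonomous unpublished manuscript*

## Abstract

The Relaxed Wasserstein (RW) divergence of Guo, Hong, Lin and Yang is the optimal transport cost of a Bregman divergence. Their main result says that the RW loss of a generative model is continuous, is differentiable almost everywhere, and has a gradient given by a Lipschitz dual potential. We give a short proof that quotes no theorem on optimal transport. One pointwise inequality yields continuity and differentiability, as well as domination by Total Variation. A random re-pairing of samples yields the potential.

The gradient formula presupposes that the potential can be differentiated, which is known to fail in general. We also show that at almost every parameter the formula holds exactly for smooth potentials that are arbitrarily close to optimal.

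## 1 Introduction

**RW divergence.** A generative model turns a latent variable $Z$ into a sample $g_\theta(Z)$ with law $\mathbb P_\theta$. It is trained by reducing a discrepancy between $\mathbb P_\theta$ and the data distribution $\mathbb P_r$. Wasserstein GANs [2] use the Earth Mover distance for this purpose. Guo, Hong, Lin and Yang [12] use instead the transport cost $W_{D_\phi}$ of a Bregman divergence $D_\phi$. They bound it by classical distances [12, Theorem 3.1]. They then justify gradient descent by proving continuity, differentiability and a gradient formula for $\theta\mapsto W_{D_\phi}(\mathbb P_r,\mathbb P_\theta)$ [12, Theorems 3.5 and 3.7]. These last assertions form a single theorem in the revised version [13], and we call them the main theorem.

**Existing proofs.** The proof in [12] decomposes RW into a distorted quadratic Wasserstein distance and several correction terms. It uses the inverse function theorem, the Wasserstein triangle inequality, Brenier's duality theorem [5] and an envelope theorem. The proof in [13] glues two optimal plans, derives an approximate triangle inequality from the three-point identity, and compares RW with the Earth Mover distance. For the gradient it quotes Kantorovich duality, an envelope theorem and an argument from [2].

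Related results are known for general costs. Couplings on the latent space appear in [4], and [11] records the resulting gradient formulas without regularity hypotheses. In [14], Lipschitz bounds and gradients are obtained from dual potentials under entropic regularization, and the unregularized dual formula is shown to fail. In [16], the subdifferential is computed from optimal plans for continuously differentiable models.

**Our work.** We prove the main theorem in two steps.

- Moving the second argument of $D_\phi$ changes its value by at most the diameter times the change in $\nabla\phi$ (Lemma 2.2). With the latent coupling of [4], this gives continuity and differentiability at once (Theorem 3.2). No optimal plan, auxiliary distance, triangle inequality or decomposition is needed.
- An optimal coupling cannot be improved by re-pairing independent samples from it. This observation and Rockafellar's construction [18] give the potential (Lemma 3.3). The gradient formula then says that a derivative vanishes at a minimum (Theorem 3.4).

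Thus the duality theorem that [12] and [13] import is proved here. Strict convexity of $\phi$ is not used, and, as in [13], the generator's Lipschitz constant needs only a first moment. We also recover the domination theorem, with a smaller Total Variation constant (Theorem 3.1).

Three conditions are implicit in the proofs of [12], and we state them explicitly. The constant $L/2$ in the domination theorem needs a Lipschitz bound along segments. The parameter neighborhood in the generator's Lipschitz condition must not depend on the latent point. The derivatives in the gradient formula must exist. Section 4 shows that the statements are false without these conditions. Theorem 3.5, a supplement to the main proof, removes the last condition at the price of an arbitrarily small duality gap.

**Organization of the paper.** Section 2 fixes notation and two elementary lemmas. Section 3 contains the theorems and their proofs. Section 4 gives the counterexamples, and Section 5 concludes.

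## 2 Background

### 2.1 Notations

The set $\mathcal X\subset\mathbb R^d$ is compact, $D$ is its diameter, and $R=\max_{x\in\mathcal X}\|x\|$. Norms of vectors are Euclidean. The data distribution $\mathbb P_r$ is a probability distribution on $\mathcal X$. The parameter $\theta$ ranges over an open set $\Theta\subset\mathbb R^m$. Each $g_\theta$ is a measurable map from the latent space into $\mathcal X$, and $\mathbb P_\theta$ is the law of $g_\theta(Z)$. The conjugate of $f:\mathbb R^d\to\mathbb R$ is $f^*(x)=\sup_v\{\langle x,v\rangle-f(v)\}$.

Besides basic measure theory, including conditional distributions and weak compactness on compact sets, we use only Rademacher's theorem [9]: *a Lipschitz function on an open subset of a Euclidean space is differentiable almost everywhere.* We need its pointwise form, which is due to Stepanov. The deduction below follows Malý's idea [17].

**Lemma 2.1.** *(Pointwise Lipschitz functions) Let $h:\Theta\to\mathbb R$ be bounded, and suppose that $|h(\eta)-h(\theta)|=O(\|\eta-\theta\|)$ as $\eta\to\theta$, for each $\theta$. Then $h$ is differentiable almost everywhere.*

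*Proof.* For $k\in\mathbb N$, the functions
$$h_k^-(\theta)=\inf_\eta\{h(\eta)+k\|\eta-\theta\|\},\qquad h_k^+(\theta)=\sup_\eta\{h(\eta)-k\|\eta-\theta\|\}$$
are $k$-Lipschitz and satisfy $h_k^-\le h\le h_k^+$. At almost every $\theta$ they are all differentiable. Fix such a $\theta$. Since $h$ is bounded, some $k$ satisfies $|h(\eta)-h(\theta)|\le k\|\eta-\theta\|$ for all $\eta$. Then $h_k^-$ and $h_k^+$ touch at $\theta$, so their gradients agree there, and $h$ is squeezed between them. $\square$

### 2.2 Couplings and Distances

Let $\Pi(\mathbb P,\mathbb Q)$ be the set of couplings of $\mathbb P$ and $\mathbb Q$. With infima over $\pi\in\Pi(\mathbb P,\mathbb Q)$, put
$$\|\mathbb P-\mathbb Q\|_{TV}=\inf_\pi\pi(x\ne y),\qquad W_{L^2}(\mathbb P,\mathbb Q)^2=\inf_\pi\int\|x-y\|^2\,d\pi .$$

We call $X$ *admissible* if it has law $\mathbb P_r$ and is defined jointly with $Z$. For any measurable $\mathbb R^d$-valued map $u$,
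$$\Pi\big(\mathbb P_r,\operatorname{law}u(Z)\big)=\{\operatorname{law}(X,u(Z)) : X\text{ admissible}\}. \tag{1}$$
Indeed, given a coupling $\pi$, draw $Z$, and then draw $X$ from the conditional law of the first coordinate of $\pi$ given that the second equals $u(Z)$.

### 2.3 Bregman Divergence

**Definition 2.1.** *Let $\phi$ be convex and continuously differentiable on an open convex set containing $\mathcal X$. Its Bregman divergence is*
$$D_\phi(x,y)=\phi(x)-\phi(y)-\langle\nabla\phi(y),x-y\rangle\ \ge 0 .$$

The next lemma is the three-point identity [6] with one term discarded.

**Lemma 2.2.** *(Three-point inequality) For $x,y,y'\in\mathcal X$,*
$$D_\phi(x,y)-D_\phi(x,y')\le\langle\nabla\phi(y')-\nabla\phi(y),\,x-y\rangle .$$

*Proof.* The right side minus the left side equals $D_\phi(y,y')\ge0$. $\square$

## 3 Relaxed Wasserstein (RW) Divergence

**Definition 3.1** ([12]). *For probability distributions $\mathbb P,\mathbb Q$ on $\mathcal X$,*
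$$W_{D_\phi}(\mathbb P,\mathbb Q)=\inf_{\pi\in\Pi(\mathbb P,\mathbb Q)}\int D_\phi(x,y)\,d\pi(x,y).$$

We begin with domination. It holds already for the costs, so no transport plan has to be constructed.

**Theorem 3.1.** *(Domination) If $\nabla\phi$ is $L$-Lipschitz on $\mathcal X$, then*
$$W_{D_\phi}(\mathbb P,\mathbb Q)\le L\,W_{L^2}(\mathbb P,\mathbb Q)^2\le LD^2\|\mathbb P-\mathbb Q\|_{TV}.$$
*If $\nabla\phi$ is $L$-Lipschitz on the convex hull of $\mathcal X$, both bounds hold with $L/2$ in place of $L$.*

*Proof.* Lemma 2.2 with $y'=x$ gives $D_\phi(x,y)\le L\|x-y\|^2\le LD^2\mathbf 1_{\{x\ne y\}}$. In the second case the usual estimate along a segment gives
$$D_\phi(x,y)=\int_0^1\langle\nabla\phi(y+t(x-y))-\nabla\phi(y),x-y\rangle\,dt\le\tfrac L2\|x-y\|^2 .$$
Integrate against $\pi$ and take infima. $\square$

We turn to the main theorem. Write
$$Y_\theta=g_\theta(Z),\qquad U_\theta=\nabla\phi(Y_\theta),\qquad F(\theta)=W_{D_\phi}(\mathbb P_r,\mathbb P_\theta).$$

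**Assumption 1.** *The map $\nabla\phi$ is $L$-Lipschitz on $\mathcal X$. Each $\theta$ has a neighborhood $N_\theta$ and finite constants $L(\theta,z)$, with $\mathbb E[L(\theta,Z)]<\infty$, such that*
$$\|g_\eta(z)-g_\theta(z)\|\le L(\theta,z)\|\eta-\theta\|\qquad\text{for all }\eta\in N_\theta\text{ and all }z .$$

The first condition holds for every smooth $\phi$. The moment condition follows from the hypothesis $\mathbb E[L(\theta,Z)^2]<\infty$ of [12].

**Theorem 3.2.** *(Continuity and differentiability) For all $\theta,\eta\in\Theta$,*
$$|F(\eta)-F(\theta)|\le D\,\mathbb E\|U_\eta-U_\theta\|. \tag{2}$$
*If $g_\theta$ is continuous in $\theta$, then so is $F$. Under Assumption 1, $F$ is differentiable almost everywhere.*

*Proof.* By (1), $F(\theta)=\inf_X\mathbb E[D_\phi(X,Y_\theta)]$, where the admissible $X$ do not depend on $\theta$. By Lemma 2.2, applied in both directions,
$$|D_\phi(X,Y_\eta)-D_\phi(X,Y_\theta)|\le D\|U_\eta-U_\theta\| .$$
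Taking expectations and infima gives (2). Continuity follows by bounded convergence. Under Assumption 1, the right side of (2) is at most $DL\,\mathbb E[L(\theta,Z)]\,\|\eta-\theta\|$ for $\eta\in N_\theta$. Since $F$ is bounded, Lemma 2.1 applies. $\square$

Next we construct the potential. For a bounded random vector $U$ and a Lipschitz function $f:\mathbb R^d\to\mathbb R$, define
$$M(U)=\max_{\pi\in\Pi(\mathbb P_r,\operatorname{law}U)}\int\langle x,u\rangle\,d\pi,\qquad K_U(f)=\int f^*\,d\mathbb P_r+\mathbb E[f(U)].$$
The maximum exists by weak compactness. Since $\langle x,u\rangle\le f^*(x)+f(u)$,
$$M(U)\le K_U(f). \tag{3}$$

The statement of the following lemma is classical [5, 15], and the second half of its proof is Rockafellar's construction [18]. The first half is usually done by cutting small pieces out of the plan and reassembling them as product measures [7, 10]. We replace that step by a random re-pairing. Sampling arguments have been used for the converse implication in [3, 8].

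**Lemma 3.3.** *(Duality) Let $(X,U)$ be a coupling that attains $M(U)$. There is a convex $R$-Lipschitz function $f$ such that, almost surely,*
$$f(v)\ge f(U)+\langle X,v-U\rangle\qquad\text{for all }v\in\mathbb R^d. \tag{4}$$
*Moreover $K_U(f)=M(U)$, so $f$ minimizes $K_U$.*

*Proof.* Take independent copies $(X_1,U_1),\dots,(X_n,U_n)$ of $(X,U)$, with indices modulo $n$, and put
$$\Delta=\sum_{i=1}^n\langle X_i,U_{i+1}-U_i\rangle .$$
Choose an index $I$ uniformly and independently of the sample. Pair $X_I$ with $U_{I+1}$ if $\Delta>0$, and with $U_I$ otherwise. Given the sample, both chosen indices are uniform, so the new pair has the same marginals as $(X,U)$. Its expected inner product is $M(U)+\mathbb E[\max(\Delta,0)]/n$. Hence $\Delta\le0$ almost surely. By continuity, $\Delta\le0$ on $S^n$, where $S$ is the support of the law of $(X,U)$.

Define $f(v)$ as the supremum of
$$\langle x_1,u_2-u_1\rangle+\dots+\langle x_{n-1},u_n-u_{n-1}\rangle+\langle x_n,v-u_n\rangle$$
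over all $n\ge1$ and all chains $(x_1,u_1),\dots,(x_n,u_n)$ in $S$. Each sum equals $\Delta+\langle x_n,v-u_1\rangle\le R\|v-u_1\|$. As $S$ is bounded, $f$ is finite. It is convex and $R$-Lipschitz, being a supremum of affine $R$-Lipschitz functions. Appending $(x,u)\in S$ to the chains gives $f(v)\ge f(u)+\langle x,v-u\rangle$, which is (4). Finally, (4) says that $f^*(X)+f(U)=\langle X,U\rangle$. Take expectations. $\square$

For a Lipschitz function $f$, set
$$\psi_f(y)=\langle\nabla\phi(y),y\rangle-\phi(y)-f(\nabla\phi(y)).$$

**Theorem 3.4.** *(Gradient computation) Let Assumption 1 hold and fix $\theta$. Then $K_{U_\theta}$ has a Lipschitz minimizer. For every such minimizer $f$, held fixed in the differentiation,*
$$\nabla_\theta W_{D_\phi}(\mathbb P_r,\mathbb P_\theta)=\mathbb E\big[\nabla_\theta\,\psi_f(g_\theta(Z))\big], \tag{5}$$
*whenever the derivative on the left exists and the one on the right exists almost surely.*

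*Proof.* By Lemma 3.3 a minimizer exists, and every minimizer has $K_{U_\theta}(f)=M(U_\theta)$. In particular $\int f^*d\mathbb P_r$ is finite. By the definitions,
$$D_\phi(X,Y_\eta)=\phi(X)+\psi_f(Y_\eta)+f(U_\eta)-\langle X,U_\eta\rangle. \tag{6}$$
Take expectations and minimize over admissible $X$. By (1),
$$F(\eta)-\mathbb E[\psi_f(Y_\eta)]=\int(\phi-f^*)\,d\mathbb P_r+\big[K_{U_\eta}(f)-M(U_\eta)\big].$$
The bracket is nonnegative by (3) and vanishes at $\eta=\theta$. So the left side has a minimum at $\theta$. Since $\psi_f$ is Lipschitz on $\mathcal X$, the difference quotients of $\psi_f(Y_\eta)$ at $\theta$ are bounded on $N_\theta$ by a constant times $L(\theta,Z)$. Dominated convergence allows differentiation under the expectation, and the vanishing of the gradient at the minimum is (5). $\square$

This completes the proof of the main theorem.

**Remark 1.** For $\phi(x)=\frac12\|x\|^2$, formula (5) reads
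$$\nabla_\theta\tfrac12W_{L^2}(\mathbb P_r,\mathbb P_\theta)^2=\mathbb E\big[\nabla_\theta\big(\tfrac12\|g_\theta(Z)\|^2-f(g_\theta(Z))\big)\big],$$
which is part 1 of [12, Theorem 3.7]. The general case is part 2 with its misprints corrected. The printed formula has $\langle\phi(y),y\rangle$ for $\langle\nabla\phi(y),y\rangle$, and its other two terms carry plus signs, which are inconsistent with part 1.

The right side of (5) may be undefined for every minimizer (Section 4.3). The next theorem gives two formulas that need no differentiability hypothesis on the potential. The first is the primal formula of [11, 16], here under Assumption 1. The second is a finite-dimensional relative of the fact that barycentric projections of optimal plans are $L^2$ limits of smooth gradients [1, Section 12.4].

**Theorem 3.5.** *(Gradient at almost every parameter) Let $\phi$ be $C^2$ and let Assumption 1 hold. For almost every $\theta$, the gradient $\nabla F(\theta)$ exists, the Jacobian $A=\nabla^2\phi(Y_\theta)\,\partial_\theta g_\theta(Z)$ of $U_\theta$ exists almost surely, and the following hold.*

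1. *$\nabla F(\theta)=\mathbb E[A^\top(Y_\theta-X)]$ for every admissible $X$ with $\mathbb E[D_\phi(X,Y_\theta)]=F(\theta)$.*
2. *For each $\delta>0$ there is a smooth Lipschitz $f$ with $K_{U_\theta}(f)\le M(U_\theta)+\delta$ for which both sides of (5) exist and are equal.*

*Proof.* Apply Lemma 2.1 to the coordinates of $\theta\mapsto g_\theta(z)$. The set of $(\theta,z)$ where this map is differentiable is measurable, because continuity in $\theta$ lets us test differentiability on rational increments. By Fubini's theorem and Theorem 3.2, both existence claims hold for almost every $\theta$. Fix such a $\theta$, and write $Y=Y_\theta$ and $U=U_\theta$. Assumption 1 gives $\mathbb E\|A\|<\infty$.

For 1., put $\Gamma(X)=\mathbb E[A^\top(Y-X)]$. Since $\nabla_yD_\phi(x,y)=\nabla^2\phi(y)(y-x)$ and $\mathcal X$ is bounded, almost surely
$$\sup_{x\in\mathcal X}\big|D_\phi(x,Y_{\theta+v})-D_\phi(x,Y)-\langle A^\top(Y-x),v\rangle\big|=o(\|v\|).$$
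For small $v$ this supremum is at most a constant times $L(\theta,Z)\|v\|$, so its expectation is also $o(\|v\|)$. Hence, uniformly over admissible $X$,
$$F(\theta+v)\le\mathbb E[D_\phi(X,Y)]+\langle\Gamma(X),v\rangle+o(\|v\|).$$
Suppose that $\mathbb E[D_\phi(X_n,Y)]\to F(\theta)$. Every limit point $\gamma$ of the bounded sequence $\Gamma(X_n)$ satisfies $F(\theta+v)\le F(\theta)+\langle\gamma,v\rangle+o(\|v\|)$, which forces $\gamma=\nabla F(\theta)$. Thus
$$\Gamma(X_n)\to\nabla F(\theta). \tag{7}$$
A constant sequence gives the claim.

For 2., define the linear map $T(f)=\mathbb E[A^\top\nabla f(U)]$ on smooth functions. By the chain rule, (5) is the equation
$$T(f)=\xi,\qquad\text{where }\xi=\mathbb E[A^\top Y]-\nabla F(\theta).$$
We first solve it approximately. Let $G$ be independent of $Z$, with a smooth density supported in the unit ball. Let $f_\epsilon$ be the function that Lemma 3.3 provides for $U+\epsilon G$. This vector has a density, so $f_\epsilon$ is almost surely differentiable at it. By (4), the vector $X_\epsilon=\nabla f_\epsilon(U+\epsilon G)$ has law $\mathbb P_r$ and attains $M(U+\epsilon G)$.

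By (1), with $(Z,G)$ in place of $Z$, we have $|M(U+\epsilon G)-M(U)|\le R\epsilon$. Hence (6) gives
$$\mathbb E[D_\phi(X_\epsilon,Y)]-F(\theta)=M(U)-\mathbb E\langle X_\epsilon,U\rangle\le2R\epsilon .$$
The function $\bar f_\epsilon(u)=\mathbb E[f_\epsilon(u+\epsilon G)]$ is smooth and Lipschitz, with $\nabla\bar f_\epsilon(U)=\mathbb E[X_\epsilon\mid Z]$ and $\|\bar f_\epsilon-f_\epsilon\|_\infty\le R\epsilon$. Using (7), we obtain
$$T(\bar f_\epsilon)=\mathbb E[A^\top X_\epsilon]\to\xi\quad(\epsilon\to0),\qquad K_U(\bar f_\epsilon)\le K_{U+\epsilon G}(f_\epsilon)+R\epsilon\le M(U)+2R\epsilon .$$

It remains to remove the error. The set $V=T(C_c^\infty(\mathbb R^d))$ is a linear subspace of $\mathbb R^m$, so it is closed. It contains $T(\bar f_\epsilon)$, since $U$ is bounded and $\bar f_\epsilon$ can be cut off. Therefore it contains $\xi$. Fix a linear right inverse $B:V\to C_c^\infty(\mathbb R^d)$ of $T$, and put $k_\epsilon=B(\xi-T(\bar f_\epsilon))$. Since $V$ is finite-dimensional, $\|k_\epsilon\|_\infty\to0$. The function $f=\bar f_\epsilon+k_\epsilon$ satisfies $T(f)=\xi$ and
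$$K_U(f)\le M(U)+2R\epsilon+2\|k_\epsilon\|_\infty .$$
Take $\epsilon$ small. $\square$

## 4 Counterexamples

This section shows that none of the three conditions named in the introduction can simply be dropped.

### 4.1 The Constant in the Domination Theorem

Let $\mathcal X=\{0,1\}$ and $\phi(x)=x^4$. Then $\phi'$ is $4$-Lipschitz on $\mathcal X$, but
$$W_{D_\phi}(\delta_0,\delta_1)=3>2=\tfrac42\,W_{L^2}(\delta_0,\delta_1)^2 .$$
So on a nonconvex set, a Lipschitz bound on $\mathcal X$ alone does not give the constant $L/2$.

### 4.2 The Neighborhood in Assumption 1

The proofs in [12, 13] start from neighborhoods that may depend on $z$, and then integrate in $z$ over one common neighborhood of $\theta$. Without a common neighborhood, differentiability almost everywhere can fail.

Let $\mathcal X=[0,1]$, $\Theta=\mathbb R$, $\phi(x)=x^2$ and $\mathbb P_r=\delta_0$. Let $Z=n$ with probability $2^{-n}$, for $n\ge1$. Take a compact nowhere dense set $C\subset\mathbb R$ of positive measure, and put
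$$O_n=\{\theta:0<\operatorname{dist}(\theta,C)<4^{-n}\}.$$
Choose a finite set $E_n\subset O_n$ that comes within $4^{-n}$ of every point of $C$. Let $\theta\mapsto g_\theta(n)$ be a smooth $[0,1]$-valued function, compactly supported in $O_n$ and equal to $1$ on $E_n$.

As a local Lipschitz constant $L(\theta,n)$, take the Lipschitz constant of this function if $\theta\in O_n$, and $0$ otherwise. Each $\theta$ lies in only finitely many $O_n$, so $\mathbb E[L(\theta,Z)^2]<\infty$ for every $\theta$. However,
$$F(\theta)=\sum_{n\ge1}2^{-n}g_\theta(n)^2$$
vanishes on $C$ and is at least $2^{-n}$ on $E_n$. At every point of $C$ it therefore has a difference quotient of size at least $2^n$, with an increment of size at most $4^{-n}$. So $F$ is differentiable at no point of $C$.

### 4.3 Differentiability of the Potential

This example is due to Houdard, Leclaire, Papadakis and Rabin [14]. Let $\mathcal X=[-1,1]$, $\phi(x)=x^2/2$ and $\mathbb P_r=\frac12(\delta_{-1}+\delta_1)$. Let $g_\theta\equiv\theta$ for $\theta\in(-1,1)$. Then $F(\theta)=(1+\theta^2)/2$ is smooth. Equality in (3) forces $f^*(\pm1)+f(\theta)=\pm\theta$, that is,
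$$f(v)\ge f(\theta)+|v-\theta|\qquad\text{for all }v .$$
No minimizer is differentiable at $\theta$. Hence the proviso in Theorem 3.4 is needed, and $\delta=0$ is impossible in Theorem 3.5.

## 5 Conclusion

Continuity and differentiability of the RW loss follow from the three-point inequality, once the data are coupled with the latent variable. The gradient formula needs only one more ingredient, a dual potential, which random re-pairing and Rockafellar's construction supply directly. An exact potential need not be differentiable. At almost every parameter, however, smooth potentials with arbitrarily small duality gap give the exact gradient.

## References

[1] L. Ambrosio, N. Gigli, and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2005.

[2] M. Arjovsky, S. Chintala, and L. Bottou. Wasserstein generative adversarial networks. In *ICML*, pages 214–223, 2017.

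[3] M. Beiglböck. Cyclical monotonicity and the ergodic theorem. *Ergodic Theory and Dynamical Systems*, 35(3):710–713, 2015.

[4] O. Bousquet, S. Gelly, I. Tolstikhin, C.-J. Simon-Gabriel, and B. Schölkopf. From optimal transport to generative modeling: the VEGAN cookbook. *arXiv:1705.07642*, 2017.

[5] Y. Brenier. Polar factorization and monotone rearrangement of vector-valued functions. *Communications on Pure and Applied Mathematics*, 44(4):375–417, 1991.

[6] G. Chen and M. Teboulle. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. *SIAM Journal on Optimization*, 3(3):538–543, 1993.

[7] S. Chewi, J. Niles-Weed, and P. Rigollet. Statistical optimal transport. *arXiv:2407.18163*, 2024.

[8] V. Ehrlacher, R. Lelotte, and L. Nenna. A land of monotone plenty, bis repetita: from classical to weak optimal transport. *arXiv:2606.19516*, 2026.

[9] L. Evans and R. Gariepy. *Measure Theory and Fine Properties of Functions*. CRC Press, 2015.

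[10] W. Gangbo and R. J. McCann. The geometry of optimal transportation. *Acta Mathematica*, 177:113–161, 1996.

[11] A. Genevay, G. Peyré, and M. Cuturi. GAN and VAE from an optimal transport point of view. *arXiv:1706.01807*, 2017.

[12] X. Guo, J. Hong, T. Lin, and N. Yang. Relaxed Wasserstein with applications to GANs. *arXiv:1705.07164*, version dated May 19, 2017.

[13] X. Guo, J. Hong, T. Lin, and N. Yang. Relaxed Wasserstein with applications to GANs. Revised version of *arXiv:1705.07164*; in *ICASSP*, 2021.

[14] A. Houdard, A. Leclaire, N. Papadakis, and J. Rabin. On the existence of optimal transport gradient for learning generative models. *arXiv:2102.05542*, 2021.

[15] M. Knott and C. S. Smith. On the optimal mapping of distributions. *Journal of Optimization Theory and Applications*, 43(1):39–49, 1984.

[16] T. Le. Convergence of empirical subgradients for optimal transport-based objectives. *arXiv:2605.28134*, 2026.

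[17] J. Malý. A simple proof of the Stepanov theorem on differentiability almost everywhere. *Expositiones Mathematicae*, 17:59–61, 1999.

[18] R. T. Rockafellar. Characterization of the subdifferentials of convex functions. *Pacific Journal of Mathematics*, 17(3):497–510, 1966.
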